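# Agglomerative Clustering: Ward's method and its approximation exponent in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's method is the standard greedy algorithm for hierarchical $k$-means. It is known to be a constant-factor approximation on the line, and not to be one when the dimension grows with $k$. These results leave open every fixed dimension $d\ge2$. In this work, we study the *approximation exponent* $\gamma_d$, which measures how fast the worst-case ratio grows with $k$ in $\mathbb R^d$. We prove that
$$\gamma_d=\log_2(3/2)-\Theta\big((2/3)^{d/2}\big).$$
The ratio is thus $O(k^{\log_2(3/2)})$ in every fixed dimension, and no smaller exponent has this property. We also show that the ratio is bounded by a constant up to dimension four, and that it grows polynomially from dimension twelve on. The upper bounds rest on a potential defined on the cone generated by the empty balls around the centroids.

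## 1 Introduction

Hierarchical clustering describes a dataset at all levels of granularity at once. For the $k$-means objective, the usual algorithm is Ward's method [W63]. It starts from singletons, and repeatedly performs the merge that increases the cost the least.

The worst-case analysis of this rule began with Großwendt, Röglin and Schmidt [GRS19]. They proved a constant approximation ratio for $d=1$, and a lower bound $\Omega((3/2)^d)$ for $k=2^d$. Their instance spends a new dimension on every doubling of $k$, so it is compatible with a constant ratio in each fixed dimension. To our knowledge, no upper bound for general inputs has been published even in the plane.

We address this gap through the notion of a *hollow* cluster. When Ward's method keeps more than $k$ clusters for too long, the surplus clusters have their weight near optimal centers that other clusters already occupy. Such a cluster and its sub-clusters must then have empty balls around their centroids. As a result, merging two comparable sub-clusters can at most triple their cost, which leads to the exponent $\log_23-1$. Exact tripling needs a new orthogonal direction at every level. We measure how much is lost when only $d$ directions are available.

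### 1.1 Contributions

- We determine the approximation exponent up to a constant factor in its exponentially small distance to $\log_2(3/2)\approx0.585$.
- We prove that Ward's method is a constant-factor approximation for $d\le4$.
- We construct inputs in $\mathbb R^{12}$ on which its ratio is $\Omega(k^{0.36})$.

Section 2 defines the exponent. Section 3 states the results and proves the lower bounds. Section 4 proves the upper bounds, and Section 5 lists what remains open.

### 1.2 Background & Related Work

**Hierarchies with guarantees.** Hierarchies that are constant-factor approximations at every level exist for $k$-center [DL05], and for $k$-median and $k$-means [LNRW10]. They are not built by greedy merging.

**Linkage methods.** In fixed dimension, complete linkage approximates $k$-center within $O(\log k)$ [ABKS14], and in fact within $O(1)$ [GR17]. See [DL24] for general metrics. Packing properties of Ward's linkage are used in [B+25] to design parallel algorithms.

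**Known results on Ward's method.** Besides the bounds in Table 1, [GRS19] gives a 2-approximation on well-separated inputs. Our lower bounds reuse its idea of pairing each light point with a heavy one.

**Tools.** Our potential is built from the characteristic function of a convex cone [V63], whose logarithm is the universal barrier of interior-point methods [NN94, G96]. We also use the argument behind the von Bahr–Esseen inequality [vBE65], and farthest-first traversal [G85].

| Dimension | [GRS19] | This work |
|---|---|---|
| $d=1$ | $O(1)$ | $O(1)$ |
| $d=2,3,4$ | no upper bound | $O(1)$ |
| $d=12$ | constant lower bound | $\Omega(k^{0.36})$ |
| any fixed $d$ | $\Omega((3/2)^d)$ | exponent $\log_2(3/2)-\Theta((2/3)^{d/2})$ |

*Table 1: Worst-case approximation ratio of Ward's method.*

## 2 Ward's method and its exponent

**Notations.** The input is a finite set $\mathcal X\subset\mathbb R^d$ with weights $w_x>0$. Integer weights represent repeated points. A weighted set $A$ has weight $w_A$, centroid $\mu_A$ and cost $\Delta_A=\sum_{x\in A}w_x\|x-\mu_A\|^2$. Fractions of a set are measured by weight. We set $\gamma^\star=\log_2(3/2)$ and $\nu=(2/3)^{d/2}$. Unless stated otherwise, constants $C$ depend only on $d$, and constants $c>0$ are absolute.

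### 2.1 Ward's method

The mean-variance relation $\sum_{x\in A}w_x\|x-y\|^2=\Delta_A+w_A\|\mu_A-y\|^2$ gives the cost of a merge:
$$D(A,B)\triangleq\Delta_{A\cup B}-\Delta_A-\Delta_B=\frac{\|\mu_A-\mu_B\|^2}{1/w_A+1/w_B}=\min_y\big(w_A\|\mu_A-y\|^2+w_B\|\mu_B-y\|^2\big).\tag{1}$$

**Definition 1.** *Ward's method* starts from singletons and repeatedly merges a pair minimizing $D$, with arbitrary tie-breaking. A *cluster* is a set that appears during the run. We write $\tau_A$ for the cost of the merge that consumes $A$, with $\tau_{\mathcal X}=\infty$, and $\mathrm{Ward}_k$ for the total cost when $k$ clusters remain.

If $A,B$ is a cheapest pair, the Lance–Williams formula [LW67] gives, for any other current cluster $V$,
$$D(A\cup B,V)\ge\min(D(A,V),D(B,V)).\tag{2}$$
Merge costs are therefore nondecreasing [GRS19, Cor. 6], and we treat them as times. Let $\mathcal P_t$ be the partition after all merges of cost at most $t$, and let $N(t)=|\mathcal P_t|$. Then
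$$\mathrm{Ward}_k=\int_0^\infty E(t)\,dt,\qquad E(t)\triangleq(N(t)-k)_+.\tag{3}$$

The *radius* of $A$, as a member of $\mathcal P_t$, is $\rho_A=\sqrt{t/w_A}$. Its *pieces* at time $s\le t$ are the members of $\mathcal P_s$ that it contains.

By (1), distinct members of $\mathcal P_t$ satisfy $\|\mu_A-\mu_B\|>\max(\rho_A,\rho_B)$. The balls of center $\mu_A$ and radius $\rho_A/2$ are thus disjoint. This yields the *packing bound*: for any $y$ and $R\ge1$, at most $CR^d$ members of $\mathcal P_t$ with weight in a given dyadic interval satisfy $\|\mu_A-y\|\le R\rho_A$.

### 2.2 The approximation exponent

**Definition 2.** Let $\mathrm{OPT}_k=\min_{|O|=k}\sum_xw_x\operatorname{dist}(x,O)^2$. Let $\mathcal R_d(k)$ be the supremum of $\mathrm{Ward}_k/\mathrm{OPT}_k$ over all runs on inputs in $\mathbb R^d$ with more than $k$ points. The *approximation exponent* is
$$\gamma_d\triangleq\limsup_{k\to\infty}\frac{\log\mathcal R_d(k)}{\log k}.$$

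Both quantities are nondecreasing in $d$.

## 3 The bounds on Ward's $\gamma_d$

### 3.1 Two upper bounds

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d$ and $k$,*
$$\mathcal R_d(k)\le C_d\,k^{\gamma^\star-c\nu}.$$

**Theorem 2.** *For $d\le4$, we have $\sup_k\mathcal R_d(k)<\infty$.*

Both are proved in Section 4.

### 3.2 Two lower bounds

**Theorem 3.** *Let $k$ range over the powers of two.*

1. *For every large enough $d$, we have $\mathcal R_d(k)\ge k^{\log_2(3/2-2\nu)}/C_d$.*
2. *We have $\mathcal R_{12}(k)\ge c\,k^{0.36}$.*

*The inputs have integer weights, and the bounds hold for every tie-breaking rule.*

Since $\gamma_d\ge0$, Theorems 1 and 3 together give $\gamma^\star-\gamma_d=\Theta(\nu)$. Both lower bounds come from the following construction, where $\operatorname{abs}$ is the coordinate-wise absolute value.

**Proposition 1.** *Let $d=mr$, $Q>1$ and $\Lambda=Q^{1/r}$. Let $U$ be an orthogonal $m\times m$ matrix. Let $X=(x_1,\dots,x_m)$ satisfy $x_0>x_1>\dots>x_m>0$, where $x_0\triangleq\Lambda x_m$. Write $X^{(j)}$ for $X$ with its first $j$ coordinates set to zero, and $\beta=x_m-\|X\|/(Q-1)$.*

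*Assume that $Q\beta>x_1$, and that positive numbers $\delta_0\le2Q\beta$ and $\delta_1,\dots,\delta_{m-1}\le2\beta$ satisfy, for $0\le j<m$,*
$$\delta_j\le\Big\|\operatorname{abs}(U^\top X^{(j)})-\frac XQ\Big\|-\frac{\|X\|}{Q(Q-1)},\tag{4}$$
$$\delta_j^2+\delta_0^2\sum_{h=1}^{r-1}\Lambda^{-2h}>2x_j^2.\tag{5}$$
*Then $\mathcal R_d(k)=\Omega(k^{(2/d)\log_2Q})$ along the powers of two.*

*Proof.* **Construction.** View $\mathbb R^d$ as $r$ blocks $\mathbb R^m$. Cut a sign sequence $\omega=(\omega_1,\omega_2,\dots)$ into groups of $m$, read as diagonal matrices $S_0,S_1,\dots$. Define frames $F_g=I$ for $g<r$, and $F_{g+r}=F_gS_gU$.

*Stage* $g$ is the displacement $\Lambda^{-g}F_gS_gX$ in block $g\bmod r$. It is the sum of $m$ orthogonal *steps*
$$v_{gm+j}=\Lambda^{-g}\omega_{gm+j}\,x_jF_ge_j,\qquad1\le j\le m.$$
The lengths $\ell_i=\|v_i\|$ are strictly decreasing, and $v_i$ changes sign with $\omega_i$. Let $z_i(\omega)=v_1+\dots+v_i$ for $i\le\infty$.

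Suppose that, within some block, two such sums first differ at a step of stage $g$ that both contain. Their frames $F_g$ then agree. Along the direction of that step, the stages up to $g$ separate them by twice its length. The later stages of the block move each sum by at most $\Lambda^{-g}\|X\|/(Q-1)$. Hence
$$\text{their distance in that block is at least }2\beta\Lambda^{-g}.\tag{6}$$

**Claim 1.** *If $\omega,\omega'$ first differ at an index $h<i$, then $\|z_i(\omega)-z_i(\omega')\|>2\ell_i$.*

Let $g$ be the stage of $h$. If no later stage of its block has begun by step $i$, the distance is at least $2\ell_h$. Otherwise $\ell_i\le x_1\Lambda^{-g}/Q<\beta\Lambda^{-g}$, and (6) applies.

**Claim 2.** *For all $\omega,\omega'$ and $i\ge1$, we have $\|z_i(\omega)-z_\infty(\omega')\|^2>2\ell_i^2$.*

Write $i=gm+j$ with $0\le j<m$, so that $\ell_i=\Lambda^{-g}x_j$. Consider the block of stage $g$. If the signs of this block agree up to index $i$, the difference in the block is
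$$\Lambda^{-g}F_gS'_g\big(X^{(j)}+US'_{g+r}X/Q+y\big),\qquad\|y\|\le\frac{\|X\|}{Q(Q-1)}.$$
Its norm is at least $\delta_j\Lambda^{-g}$ by (4). If the signs disagree, (6) gives the same bound, because the first disagreement is at a stage at most $g-r$, or at stage $g$ with $j\ge1$. In the same way, the block of stage $g+h$ contributes at least $\delta_0\Lambda^{-g-h}$ for $1\le h<r$. The claim follows from (5).

**The run.** Let $k=2^n$. For each $\omega\in\{\pm1\}^n$, extended by $+1$'s, place a *light* point of weight 1 at $z_n(\omega)$ and a *heavy* point of large integer weight at $z_\infty(\omega)$. The heavy points are distinct by (6).

Suppose that the light points currently form $2^i$ clusters of weight $w=2^{n-i}$ with centroids $z_i(\omega)$. This holds initially, with $i=n$. Call two of these clusters siblings if they differ only in $\omega_i$. Merging siblings costs $2w\ell_i^2$. By the two claims, every other merge is strictly more expensive once the heavy weight is large enough. By (2), this remains true while siblings are being merged. The method therefore reaches the same situation with $i-1$.

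The last light merge costs $2^n\ell_1^2$ and leaves $k+1$ clusters. Using the heavy points as centers costs $O(2^n\ell_n^2)=O(2^nQ^{-2n/d})$. ∎

*Proof of Theorem 3.* For the first part, take $m=1$, $X=U=1$, $\Lambda^2=3/2-2\nu$ and $\delta_0=\beta=(Q-2)/(Q-1)$. Then $Q=(1+o(1))/\nu$ as $d\to\infty$, so $Q\beta>1$. Condition (4) is an equality, and (5) reads
$$\Big(\frac{Q-2}{Q-1}\Big)^2(1-Q^{-2})>1-4\nu.$$
The left side is $1-(2+o(1))\nu$, so this holds for large $d$.

For the second part, take $m=3$, $r=4$, $Q=9/2$, and
$$X=(28,25,24),\qquad U^\top=\frac1{11}\begin{pmatrix}6&-9&2\\6&2&-9\\7&6&6\end{pmatrix}.$$
Then $x_0>34$, $\beta>11.27$ and $\|X\|/(Q(Q-1))<2.83$. With $\delta_0=37.1$, the second term of (5) exceeds $1098$. The remaining values are as follows.

| $j$ | $11\,U^\top X^{(j)}$ | first norm in (4) | $\delta_j$ | left side of (5) | $2x_j^2$ |
|---|---|---|---|---|---|
| 0 | $(-9,2,490)$ | $>39.94$ | $37.1$ | $>2474$ | $<2444$ |
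| 1 | $(-177,-166,294)$ | $>25.41$ | $22.5$ | $>1604$ | $1568$ |
| 2 | $(48,-216,144)$ | $>16.18$ | $13.3$ | $>1274$ | $1250$ |

Proposition 1 applies, with exponent $\frac16\log_2(9/2)>0.36$. ∎

## 4 Proofs

We first bound $E(t)$ in terms of the number of hollow clusters. We then show that a hollow cluster has many pieces, and that none exists in $\mathbb R^4$.

### 4.1 The shape of a cluster

**Lemma 1.** *Let $B\in\mathcal P_t$ and $0<s\le t$. Then*
$$\sum_{x\in B}w_x\|x-\mu_B\|^{3/2}\le Cw_B\rho_B^{3/2},\qquad\sum_{A\text{ piece at time }s}(w_A/w_B)^{1/4}\le C\,t/s.$$
*In particular, the mean distance to $\mu_B$ is at most $C\rho_B$, and at most a fraction $C/R$ of $B$ lies farther than $R\rho_B$ from $\mu_B$.*

*Proof.* Normalize $t=w_B=1$ and $\mu_B=0$. Call the two sums $Z$ and $F(s)$. Let $\lambda=\frac34\cdot\frac d{d+2}$ and $\Gamma=\sup_{s\le1}s^\lambda F(s)$, which is finite.

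During the run, $\sum_Aw_A\|\mu_A\|^{3/2}$, taken over the current pieces of $B$, goes from $Z$ to $0$. Consider a merge of $A,A'$ at cost $\tau$, and let $w$ be the smaller of their weights. The gradient of $\|\cdot\|^{3/2}$ is $\frac12$-Hölder, and the first-order terms at the new centroid $\mu$ cancel. The decrease is therefore at most
$$C\big(w_A\|\mu_A-\mu\|^{3/2}+w_{A'}\|\mu_{A'}-\mu\|^{3/2}\big)\le C\tau^{3/4}w^{1/4}.$$
The same merge decreases $F$ by at least $(2-2^{1/4})w^{1/4}$. Summing over the merges gives
$$Z\le C\int_0^1F(s)\,d(s^{3/4})\le C\Gamma.$$

Now fix $s$ and $R\ge1$. A piece with $\|\mu_A\|>R\rho_A$ has $w_A^{1/4}\le R^{-3/2}s^{-3/4}w_A\|\mu_A\|^{3/2}$. Among the other pieces, at most $\min(CR^d,2^{j+1})$ have weight in $(2^{-j-1},2^{-j}]$. With Jensen's inequality,
$$F(s)\le R^{-3/2}s^{-3/4}Z+CR^{3d/4}.$$
Taking $R=R_0s^{-1/(d+2)}$ gives $\Gamma\le CR_0^{-3/2}\Gamma+CR_0^{3d/4}$. For a large constant $R_0$, this bounds $\Gamma$, and hence $Z$. ∎

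**Lemma 2.** *There is $C_*\ge1$, depending only on $d$, with the following property. For $0<\xi\le1/2$ and $z\in\mathbb R^d$, at most one $B\in\mathcal P_t$ has a fraction at least $\xi$ within distance $\xi^{C_*}\rho_B$ of $z$.*

*Proof.* Suppose that $B$ and $B'$ both do. Let $J=\lfloor C_*\log_2(1/\xi)\rfloor$ and $s_j=4^{j-J}t$.

Consider the pieces of $B$ at time $s_0$ that have a fraction at least $\xi/2$ in the given ball around $z$. Their total weight is at least $\xi w_B/2$. Each has radius at least that of the ball, so Lemma 1 gives $\|\mu_A-z\|\le C\rho_A/\xi$. By the packing bound, the heaviest one, $A_0$, has weight at least $\xi^{d+1}w_B/C$. Define $A'_0\subseteq B'$ in the same way.

For $j\le J$, let $A_j,A'_j\in\mathcal P_{s_j}$ contain $A_0,A'_0$. These two clusters are distinct. Set
$$y_j=\frac{\|\mu_{A_j}-\mu_{A'_j}\|}{\max(\rho_{A_j},\rho_{A'_j})}\ge1,\qquad h_j=\log\frac{w_{A_{j+1}}w_{A'_{j+1}}}{w_{A_j}w_{A'_j}}.$$
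Then $y_0\le C/\xi$ and $\sum_jh_j\le C\log(1/\xi)$.

Between $s_j$ and $s_{j+1}$, absorbing a cluster $V$ moves the centroid of the first lineage by at most $2\sqrt{s_jw_V}/w_{A_j}$. By Lemma 1,
$$\sum_V\sqrt{w_V}\le(w_{A_{j+1}}-w_{A_j})^{1/4}\sum_Vw_V^{1/4}\le Ch_j^{1/4}\sqrt{w_{A_{j+1}}}.$$
The total displacement is thus at most $Ch_j^{1/4}e^{h_j/2}\rho_{A_j}$, and similarly for the second lineage. Each radius is multiplied by at least $2e^{-h_j/2}$. Hence
$$y_{j+1}\le\tfrac12e^{h_j}(1+Ch_j^{1/4})\,y_j\le\tfrac34e^{Ch_j}y_j.$$
It follows that $1\le(3/4)^J\xi^{-C}$, which is false for large $C_*$. ∎

### 4.2 Reduction to hollow clusters

**Lemma 3.** *For $\eta,\zeta\in(0,1]$ there is $\delta>0$ with the following property. For every $t$ and every finite set $Y$, at most $(1+\zeta)|Y|$ members $B$ of $\mathcal P_t$ have a fraction at least $\eta$ within $\delta\rho_B$ of $Y$.*

*Proof.* Let $\delta=\xi^{C_*}/2$, with $\xi$ small. By Lemma 2, at most $|Y|$ of these clusters have a fraction $\xi$ within $2\delta\rho_B$ of a single point of $Y$. Let $B$ be one of the others.

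Order $Y$ by farthest-first traversal. Let $r(y)$ be the distance from $y$ to its predecessors, infinite for the first point. The set $Y_r=\{y:r(y)>r\}$ is $r$-separated, and every point of $Y$ is within $r$ of it.

Take $R=C/\eta$. By Lemma 1, a fraction $\eta/2$ of $B$ is both within $R\rho_B$ of $\mu_B$ and within $2\delta\rho_B$ of $Y_{\delta\rho_B}$. So at least $\eta/(2\xi)$ points of $Y_{\delta\rho_B}$ lie within $2R\rho_B$ of $\mu_B$. At most $CR^d$ of them belong to $Y_{\rho_B}$. For small $\xi$, at least $\eta/(4\xi)$ of them therefore satisfy $\delta\rho_B<r(y)\le\rho_B$.

By the packing bound, each $y$ is counted in this way by at most $CR^d\log(1/\delta)$ clusters. The number of such clusters $B$ is thus at most $C\eta^{-d-1}\xi\log(1/\xi)|Y|$. For small $\xi$, this is at most $\zeta|Y|$. ∎

From now on, $O$ is an optimal set of $k$ centers.

**Lemma 4.** *For $\eta,\delta\in(0,1)$, there is a nonincreasing function $M$ with $\int_0^\infty M\le C_{d,\eta,\delta}\,\mathrm{OPT}_k$ and the following property. At most $M(t)$ members $B$ of $\mathcal P_t$ have a fraction above $\eta$ farther than $\delta\rho_B$ from $O$.*

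*Proof.* Here $C$ may depend on $\eta$ and $\delta$. For each $\ell\in2^{\mathbb Z}$, split the points with $\ell/2<\operatorname{dist}(x,O)\le\ell$ along a grid of side $\ell$. The resulting *cells* $Z$ satisfy $\sum_Zw_Z\ell_Z^2\le4\,\mathrm{OPT}_k$.

Let $B$ be as in the statement. A fraction $\eta/2$ of $B$ is within $C\rho_B$ of $\mu_B$ and farther than $\delta\rho_B$ from $O$. On this part, $\operatorname{dist}(\cdot,O)$ varies by a bounded factor, so the part meets at most $C$ cells. Charge $B$ to one of them with $w_{B\cap Z}\ge w_B/C$. Note that $\rho_B\le\ell_Z/\delta$.

If $n$ clusters are charged to $Z$, their total weight is at most $Cw_Z$. At least half of them then have $\rho_B^2\ge tn/(Cw_Z)$. Their disjoint balls lie in a ball of radius $C\ell_Z$, so
$$n\le\big\lfloor(Cw_Z\ell_Z^2/t)^{d/(d+2)}\big\rfloor.$$
The right side is nonincreasing in $t$, and its integral is at most $Cw_Z\ell_Z^2$. Let $M$ be its sum over the cells. ∎

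**Definition 3.** A cluster $B\in\mathcal P_t$ is *$(\theta,\eta)$-hollow* if a fraction at least $1-\eta$ of its points $x$ satisfy
$$w_I\|x-\mu_I\|^2\ge(1-\eta)\min(\tau_I,t)\quad\text{for all clusters }I\subseteq B\text{ with }\tau_I>\theta t.\tag{7}$$

**Proposition 2.** *For $\theta,\eta\in(0,1)$, there is $\theta'=\theta'(d,\theta,\eta)<\theta$ such that, for all $t$,*
$$E(t)\le M(t)+\frac{\theta'}4E(\theta't)+\#\{(\theta,\eta)\text{-hollow members of }\mathcal P_t\}.$$
*Here $M$ is nonincreasing and $\int_0^\infty M\le C_{d,\theta,\eta}\,\mathrm{OPT}_k$.*

*Proof.* Let $\theta'$ be small. Take $\delta\le\sqrt{\theta'}$ from Lemma 3 with parameters $(\eta/2,\theta'/4)$, and $M$ from Lemma 4 with parameters $(\eta/2,\delta)$. Assume $E(t)>0$, and set aside the clusters counted by $M(t)$.

Call a remaining cluster $V$ *quiet* if it also belongs to $\mathcal P_{\theta't}$. By Lemma 1 at time $\theta't$, half of $V$ lies within $C\sqrt{\theta't/w_V}$ of $\mu_V$. More than half lies within $\sqrt{\theta't/w_V}$ of $O$. Some center $o_V$ therefore satisfies $w_V\|\mu_V-o_V\|^2\le C_0\theta't$, with $C_0=C_0(d)$. By (1), these centers are distinct when $2C_0\theta'\le1$. Let $Y$ be the set of the other centers.

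Let $n$ count the remaining non-quiet clusters $B$ with a fraction $\eta/2$ within $\delta\rho_B$ of $Y$. Each was formed after time $\theta't$, so $n\le N(\theta't)-N(t)\le E(\theta't)$. Lemma 3 gives $n\le|Y|+\theta'n/4$. These clusters and the quiet ones thus number at most $k+\theta'E(\theta't)/4$.

It remains to show that any other $B$ is hollow. A fraction $1-\eta$ of its points $x$ lie within $\delta\rho_B$ of some $o_V$, with $V$ quiet. Let $I\subseteq B$ be a cluster with $s=\min(\tau_I,t)>\theta t$. The cluster $V$ is present throughout $[\theta't,t]$, so the greedy rule gives $D(I,V)\ge s$. By (1),
$$\sqrt{w_I}\,\|x-\mu_I\|\ge\sqrt{s-C_0\theta't}-\sqrt{\theta't}.$$
For small $\theta'$, this is at least $\sqrt{(1-\eta)s}$. ∎

### 4.3 Two key lemmas

We now study an idealized hollow cluster. Write $\operatorname{av}_A$ for the weighted average over $A$, and $\sigma_A^2=\Delta_A/w_A$.

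**Definition 4.** Let $0<\varepsilon\le1/10$. An *$\varepsilon$-hollow tree* is a finite rooted binary tree of weighted sets such that:

- each internal node is the union of its two children, and all leaves have the same cost $\Delta_0>0$;
- the numbers $\tau_I=D(I,\text{sibling of }I)$ are positive and do not decrease toward the root;
- for every node $A$ and every non-root node $I$,
$$\operatorname{av}_A\|x-\mu_I\|^2\ge(1-\varepsilon)\,\tau_I/w_I.\tag{8}$$

Let $\kappa=1-2\varepsilon$ and $g(z)=-\log(1-z^{-2})$. At an internal node $P$ with children $A,B$ and $\tau=D(A,B)$, set
$$a=\frac{\Delta_A}{\kappa\tau},\quad b=\frac{\Delta_B}{\kappa\tau},\quad m=a+b,\quad u=\frac am,\quad p=\frac{w_A}{w_P}.$$
By (8), $a,b>1$. Let $H$ be the entropy of $\mathrm{Ber}(u)$, and let $K=\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(p))$, both in nats. Finally, set
$$G=u\,g(a)+(1-u)g(b),\qquad L_0=\log\Big(1+\frac1m\Big),\qquad L=\log\frac{\Delta_P}{\Delta_A+\Delta_B}\le\frac{L_0}\kappa.$$

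Descend from the root at random, moving to $A$ with probability $u$ and to $B$ otherwise. For a function $F$ of the node, $[F]$ denotes its expected sum over the internal nodes visited. In one step, $\log\Delta$ has expected increment $-H-L$, and $\log\sigma^2$ has expected increment $K-L$. Thus $[H]$ is the entropy of the final leaf, and
$$[H+L]=\log\frac{\Delta_{\rm root}}{\Delta_0},\qquad[K-L]=\mathbb E\log\frac{\sigma^2_{\rm leaf}}{\sigma^2_{\rm root}}.\tag{9}$$

The quantity $G$ is large when $a$ and $b$ are close to 1, that is, when the merge almost triples the cost. The next lemma shows that this cannot last.

**Lemma 5.** *Let $W=(d+1)\log(1/\varepsilon)$. There is a function $\Phi$ from the nodes to $[0,W]$ such that, at each internal node,*
$$u\,\Phi(A)+(1-u)\Phi(B)-\Phi(P)\ge G-\tfrac{d+2}2(L+K).$$

*Proof.* **The potential.** Let $\mathcal F$ be the $(d+2)$-dimensional space of functions spanned by $1$, the coordinates and $\|x\|^2$. Let $\mathcal C_0$ be the cone of its nonnegative members. Let $\mathcal C$ be the convex cone generated by $\mathcal C_0$ and the functions
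$$f_I(x)=\|x-\mu_I\|^2-\kappa\tau_I/w_I,\qquad I\text{ not the root}.$$
For a linear form $T$ on $\mathcal F$, let $\phi(T)=\int_{\mathcal C}e^{-Tf}\,df$, and define $\phi_0$ likewise from $\mathcal C_0$. Both are homogeneous of degree $-(d+2)$. Set
$$T_A=\operatorname{av}_A/\sigma_A^2,\qquad\Phi(A)=\log\big(\phi(T_A)/\phi_0(T_A)\big)\ge0.$$

The form $T_A$ depends only on $\mu_A$ and $\sigma_A$, and it is positive on $\mathcal C_0\setminus\{0\}$. Translations and dilations of $\mathbb R^d$ preserve $\mathcal C_0$. They act on $\mathcal F$ with determinants $1$ and $\sigma^{d+2}$ respectively, where $\sigma$ is the dilation factor. So $\phi_0(T_A)$ is a fixed finite multiple of $\sigma_A^{d+2}$.

By (8), $\operatorname{av}_Af_I\ge\varepsilon\tau_I/w_I$. The linear map $f\mapsto f+(1/\varepsilon-1)\operatorname{av}_Af$ therefore sends $\mathcal C$ into $\mathcal C_0$. It has determinant $1/\varepsilon$ and multiplies $T_Af$ by $1/\varepsilon$. Hence $\phi(T_A)\le\varepsilon\,\phi_0(\varepsilon T_A)$, which says that $\Phi(A)\le W$.

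**Convexity.** For $z\in[0,1]$, let $T_z=zT_A+(1-z)T_B$ and $\psi(z)=\log\phi(T_z)$. Let $\alpha(z)=T_zf_A$ and $\beta(z)=T_zf_B$. The mean-variance relation and (1) give
$$\alpha(1)=1-\tfrac1a,\quad\alpha(0)\ge1+\tfrac1b,\qquad\beta(0)=1-\tfrac1b,\quad\beta(1)\ge1+\tfrac1a.\tag{10}$$
In particular, $\alpha$ and $\beta$ are positive, and $\alpha'<0<\beta'$.

The derivative $\psi''(z)$ is the variance of $(T_A-T_B)f$, when $f$ has density proportional to $e^{-T_zf}$ on $\mathcal C$. Write $f=Xf_A+Yf_B+h$, with $h$ in a fixed complement, and condition on $h$. Then $(X,Y)$ has density proportional to $e^{-\alpha X-\beta Y}$ on a planar set. Since $f_A,f_B\in\mathcal C$, this set is closed under increasing either coordinate.

It follows that $X$ is a nonincreasing function of $Y$ plus an independent exponential variable of rate $\alpha$. So $\operatorname{Var}X\ge\alpha^{-2}$ and $\operatorname{Cov}(X,Y)\le0$. By symmetry, $\operatorname{Var}Y\ge\beta^{-2}$. As $\alpha'\beta'<0$,
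$$\psi''\ge\mathbb E\operatorname{Var}(\alpha'X+\beta'Y\mid h)\ge(\alpha'/\alpha)^2+(\beta'/\beta)^2.$$

Replace $\alpha,\beta$ by the affine functions for which (10) holds with equalities. This only decreases the right side, so $\psi+\log\alpha+\log\beta$ is convex. Now $\alpha(u)=\beta(u)=1$, and we obtain
$$u\,\psi(1)+(1-u)\psi(0)-\psi(u)\ge G.$$
Finally, $T_u=e^LT_P$. The left side thus equals the expected increment of $\Phi$, plus $\frac{d+2}2(K-L)+(d+2)L$. ∎

**Lemma 6.** *There are absolute constants $c,c_0>0$ such that every $\varepsilon$-hollow tree satisfies the following.*

1. *If $\varepsilon=c_0\nu$, it has at least $C^{-1}(\Delta_{\rm root}/\Delta_0)^{1/(1+\gamma^\star-c\nu)}$ leaves.*
2. *If $d=4$ and $\varepsilon=10^{-3}$, then $\sum_{A\text{ leaf}}(\sigma_A/\sigma_{\rm root})^4\ge C^{-1}(\Delta_{\rm root}/\Delta_0)^{c}$.*

*Proof.* **Part 1.** Here $O(\cdot)$ hides absolute constants. Let $h=1/(10d)$, and take $c_0$ small enough that $\varepsilon\le h$. Let $J=\gamma^\star H-L_0$. Lemma A.1 gives
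$$H\ge1/m,\qquad H\min(1,m-2)=O(J).\tag{11}$$
Call an internal node *tight* if $m\le2+h$. Call it *good* if it is tight and has a tight parent.

At a good node $P$, we have $\Delta_P\le(1+h)\kappa\tau_P$. Applying (8) to the child $A$, with $I=P$, gives
$$\frac{\kappa a+1-p}p\ge\frac{\kappa m+1}{1+h}.$$
So $p\le\frac12+O(h)$ and $p\le\frac23$. The same holds for $1-p$. Hence $K=O(h)$, and
$$\tfrac{d+2}2(L+K)\le\log(1/\nu)+O(1).$$
Moreover, $G\ge-\log(2(m-2))$. By Lemma 5 and (11), the expected increment of $\Phi$ at a good node is at least
$$\log\frac\nu{m-2}-O(1)\ge1-O\Big(\frac{m-2}\nu\Big)\ge1-O(J/\nu).$$

At any internal node, a tight child has cost at most $4\tau$, by monotonicity of the merge costs. So the descent moves to a tight child with probability $O(1/m)=O(H)$. A tight node that is not good is the root or the child of a non-tight node. With (11), this gives
$$[H\mathbf 1_{\rm not\ good}]\le1+O([H\mathbf 1_{\rm not\ tight}])\le1+O(d\,[J]).$$

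Now raise $\Phi$ to $W$ at every node that is not good, including the root and the leaves. Its total increment along the descent becomes zero. Its expected increment does not decrease at good nodes, and it is at least $-O(WH)$ elsewhere. Therefore
$$[\mathbf 1_{\rm good}]\le O([J]/\nu)+O(W[H\mathbf 1_{\rm not\ good}]).$$

The last two displays give $[H]\le O(W)+O(1/\nu+dW)[J]$. Since $\nu$ decays exponentially in $d$, we have $dW=O(\log(1/c_0)/\nu)$. Hence, for an absolute $c_1>0$,
$$[L]\le(\gamma^\star+O(\varepsilon))[H]-[J]\le\Big(\gamma^\star+O(c_0\nu)-\frac{c_1\nu}{\log(1/c_0)}\Big)[H]+C.$$
For small $c_0$, this is at most $(\gamma^\star-c\nu)[H]+C$. We conclude by (9), since there are at least $e^{[H]}$ leaves.

**Part 2.** Lemma A.1 gives $H+G/5\ge2.62L_0\ge2.61L$. Lemma 5 gives $[G]\le3[L+K]+W$. So $Z=[H+2K]$ satisfies $Z\ge2.01[L]-W/5$. It follows that
$$Z-2[L]\ge Z/201-W,\qquad[H+L]\le2Z+W.$$
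By Jensen's inequality and (9),
$$\log\sum_{A\text{ leaf}}(\sigma_A/\sigma_{\rm root})^4\ge[H]+2[K-L]=Z-2[L]\ge\frac1{402}\log\frac{\Delta_{\rm root}}{\Delta_0}-2W.\qquad∎$$

### 4.4 Two upper bounds on Ward's ratio

We first transfer Lemma 6 to actual clusters.

**Proposition 3.**

1. *Let $\alpha=1/(1+\gamma^\star-c\nu)<1$, with $c$ a small absolute constant. There are $\theta,\eta\in(0,1)$, depending only on $d$, such that every $(\theta,\eta)$-hollow $B\in\mathcal P_t$ has at least $1+4\theta^{-\alpha}$ pieces at time $\theta t$.*
2. *For $d=4$, there are $\theta,\eta\in(0,1)$ such that every $(\theta,\eta)$-hollow $B\in\mathcal P_t$ has at least two pieces at time $\theta t$ of weight at least $\eta w_B$. Moreover, the pieces of such weight satisfy $\sum_A\rho_A^4\ge2\rho_B^4$.*

*Proof.* Take $\varepsilon$ from the corresponding part of Lemma 6, and $c$ half as large as there. Fix a small $\theta$. Suppose that there are counterexamples $B_n$ with $\eta_n\to0$, normalized so that $t=w_{B_n}=1$ and $\mu_{B_n}=0$.

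Sort the pieces at time $\theta$ by decreasing weight. Pass to a subsequence along which, for each $j$, the $j$-th weight converges, with absent pieces counting as zero. Only finitely many limits are positive. In part 1, this is because the number of pieces is bounded. In part 2, there would otherwise be a positive limit below $\theta/2$, and the conclusion would hold for large $n$.

Call the pieces with positive limit *survivors*. By the second bound of Lemma 1, the total weight of the other pieces tends to zero. By the first bound and Hölder's inequality, so does their contribution to $\sum_xw_x\|x\|$. The centroids of the survivors are bounded. We may thus assume that they converge, and that the binary tree induced by the run on the survivors does not depend on $n$.

For a node $I$ of this tree, let $I_n\subseteq B_n$ be the largest cluster whose survivors are exactly those of $I$. Its weight and centroid converge to those of the union of the limit survivors in $I$. If $I,I'$ are siblings, the run merges $I_n$ with $I'_n$. Hence $\tau_{I_n}\to\tau_I\triangleq D(I,I')\in[\theta,1]$, and these numbers do not decrease toward the root. Set $\tau_{\rm root}=1$.

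Half of a survivor $A$ lies within $C_1\sqrt{\theta/w_A}$ of its centroid, with $C_1=C_1(d)$. For large $n$, one of these points satisfies (7). In the limit, for all nodes $I$,
$$\|\mu_A-\mu_I\|+C_1\sqrt{\theta/w_A}\ge\sqrt{\tau_I/w_I}.$$

Replace each limit survivor by a set with the same weight and centroid, and with cost $\Delta_0=C_1^2\theta/\varepsilon$. The inequality $(1-\varepsilon)(x+y)^2\le x^2+y^2/\varepsilon$ gives (8) for leaves $A$, and averaging gives it for all nodes $A$. This also holds when $I$ is the root. We obtain an $\varepsilon$-hollow tree with $\Delta_{\rm root}=\sigma_{\rm root}^2\ge1-\varepsilon$, whose leaves have $\sigma_A^2=C_1^2\rho_A^2/\varepsilon$.

The constants of Lemma 6 do not depend on $\theta$. For small $\theta$, the tree therefore has at least $1+4\theta^{-\alpha}$ leaves in part 1. In part 2, it has at least two leaves, and $\sum_A\rho_A^4>2$. Either way, $B_n$ is not a counterexample for large $n$. ∎

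*Proof of Theorem 1.* Rescale so that $\mathrm{OPT}_k=k$. Lemmas 3 and 4, with $Y=O$, $\eta=1/2$ and $\zeta=1$, give $E\le k+M_0$, where $M_0$ is nonincreasing with integral at most $Ck$. Hence $\int_0^1E\le Ck$ and $E(t)\le k+Ck/t$.

Take $\alpha,\theta,\eta$ from Proposition 3(1). When $E(t)>0$, the number of hollow members of $\mathcal P_t$ is at most
$$\tfrac14\theta^\alpha\big(N(\theta t)-N(t)\big)\le\tfrac14\theta^\alpha E(\theta t).$$
Proposition 2 then gives
$$E(t)\le\frac{Ck}t+\frac{\theta'}4E(\theta't)+\frac{\theta^\alpha}4E(\theta t).$$

Let $\Gamma=\sup_{t\ge\theta'}t^\alpha E(t)$, which is finite. We have $t^\alpha E(t)\le Ck$ on $[\theta',1]$, and $t^\alpha E(t)\le Ck+\Gamma/2$ for $t\ge1$. So $\Gamma\le Ck$. Since $E$ takes integer values, it vanishes beyond $T=(Ck)^{1/\alpha}$. By (3),
$$\mathrm{Ward}_k\le Ck+Ck\,T^{1-\alpha}\le C\,k^{1/\alpha-1}\,\mathrm{OPT}_k,$$
and $1/\alpha-1=\gamma^\star-c\nu$. ∎

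*Proof of Theorem 2.* It suffices to treat $d=4$. Take $\theta,\eta$ from Proposition 3(2). We claim that, for a large absolute constant $n$, no cluster is $(\theta^{2n},\eta^{2n})$-hollow.

Suppose that $B\in\mathcal P_t$ is, and rescale so that $\rho_B=1$. Let generation $0$ be $\{B\}$. For $i<2n$, the children of a member of generation $i$ are its pieces at time $\theta^{i+1}t$ that carry a fraction at least $\eta$ of it.

A member of generation $i<2n$ has weight at least $\eta^iw_B$, so it is $(\theta,\eta)$-hollow at time $\theta^it$. It thus has at least two children, and passing to its children at least doubles $\sum\rho^4$. By Lemma 1, there is a constant $C_2$ such that each child of a member of radius $\rho$ has radius in $[\rho/C_2,C_2\rho]$, and centroid within $C_2\rho$ of its parent's.

Let $j=\lceil6\log_2n\rceil\le n$ and $R=C_2^j$, which is polynomial in $n$. Up to generation $j$, all radii lie in $[1/R,R]$. Consider the members of radius above $R$ whose ancestors all have radius at most $R$. Their centroids lie within $2nC_2R$ of $\mu_B$. By disjointness of the balls, there are at most $Cn^4$ of them per generation, and at most $Cn^5<2^j$ in total.

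Some member of generation $j$ therefore has no descendant of radius above $R$. Its descendants $n$ generations later have disjoint balls inside a ball of radius $CnR$. Hence
$$2^nR^{-4}\le\sum\rho^4\le C(nR)^4,$$
which is false for large $n$. This proves the claim.

Proposition 2, with parameters $(\theta^{2n},\eta^{2n})$, now reads $E(t)\le M(t)+\frac{\theta'}4E(\theta't)$. Integrating gives $\mathrm{Ward}_k\le C\,\mathrm{OPT}_k+\frac14\mathrm{Ward}_k$. ∎

## 5 Concluding remarks

The approximation exponent of Ward's method increases to $\log_2(3/2)$ at rate $(2/3)^{d/2}$, and never reaches it. The ratio is bounded up to dimension four, and polynomial in $k$ from dimension twelve on.

We do not know whether the ratio is bounded for $5\le d\le11$. Our constants $C_d$ are also not explicit, because Proposition 3 uses compactness. A usable constant in the plane would be of interest.

## A Elementary relations

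**Lemma A.1.** *For $a,b>1$, with $m,H,G,L_0$ as in Section 4.3,*
$$H\ge1/m,\qquad\gamma^\star H-L_0\ge cH\min(1,m-2),\qquad H+G/5\ge2.62\,L_0.$$

*Proof.* Let $\chi(m)=m\log m-(m-1)\log(m-1)$. Since $\min(u,1-u)\ge1/m$, we have $mH\ge\chi(m)\ge\chi(2)>1$. This is the first inequality.

Next, $\chi'(m)\ge1/m$, and
$$(mL_0)'=\log\Big(1+\frac1m\Big)-\frac1{m+1}\le\frac1{2m(m+1)}\le\frac{\chi'(m)}6.$$
At $m=2$, we have $mL_0=\gamma^\star\chi$. Integrating gives
$$\frac{L_0}H\le\gamma^\star-\Big(\gamma^\star-\frac16\Big)\Big(1-\frac{\chi(2)}{\chi(m)}\Big),$$
which implies the second inequality.

For the third, let $\Theta=m(H+G/5-2.62L_0)$, and note that $zg(z)=\sum_{j\ge1}z^{1-2j}/j$. For $b\ge4/3$,
$$b\,\partial_b\Theta\ge b\log\Big(1+\frac1b\Big)-\frac15\sum_{j\ge1}\frac{2j-1}jb^{1-2j}-\frac{1.31\,b}{(b+1)(b+2)}\ge0.746-0.466-0.225>0.$$
Here the first two terms are bounded at $b=4/3$ by monotonicity, and the last at $b=\sqrt2$. By symmetry, we may thus assume $a,b\le4/3$.

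Then $u\in[3/7,4/7]$, so $H>0.682$. By convexity of $zg(z)$, we also have $G\ge g(m/2)$. On $z>1$, the derivative of $g(z)/5-2.6\log(1+\frac1{2z})$ has the sign of $13z^2-4z-15$. The minimum is therefore at $z=(2+\sqrt{199})/13$, where the value exceeds $-0.671$. Hence $H+G/5-2.6L_0>0.011>0.02L_0$. ∎
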